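# StarTDA: Hierarchical Counting Queries with Log-Star Dependence on the Depth under Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper presents `StarTDA`, an $(\varepsilon,\delta)$-differentially private mechanism, for $\varepsilon\le1$ and $0<\delta\le1/2$, that turns $n$ records with $d$ categorical features into $n$ synthetic records in expected polynomial time. With probability one, every hierarchical query with true answer $q$ has error $O(\Delta)+\tilde O(\log^2 q)/\varepsilon$, for an explicit $\Delta=O(\log(1/\delta)\log^*d/\varepsilon)$. This bound depends neither on $n$ nor on the number of categories. The same technique compares all counts with a given threshold within a margin $O(\Delta)$, improving on a recent margin that is doubly logarithmic in $d$. It also finds an interior point of $O(\Delta)$ integers of $d$ bits. When $\delta\le n^{-2}$, $d\ge2\log(1/\delta)$ and $\Delta\le n$, the quantity $\Delta$ is optimal up to a constant factor for all three tasks. If also $d\ge\varepsilon n$, the maximum error of `StarTDA` is optimal up to a constant factor.

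## 1 Introduction

Let $D\in\mathcal X^n$ be a dataset over a universe $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ of $d$ categorical features. A $k$-hierarchical query fixes the values of the first $k$ features and counts the records that match them. A geographic table has only a few levels, but a record may also be a trajectory, a sequence of diagnoses or a path in a decision tree, and then $d$ is large. The goal is a differentially private (DP) synthetic dataset $\tilde D$ that preserves all these counts.

The mechanism `InfTDA` [1, 2] achieves error $\tilde O(\sqrt{k^3d})$ at level $k$, and Boninsegna [1] asks whether this can be lowered to $\tilde O(\sqrt{kd})$. Behind this lies a more basic question: how much does depth have to cost? Under zero-concentrated DP, the notion used in [1], a packing argument forces error of order $\min\{n,\sqrt d\}$ already at the leaves [6]. This paper shows that under $(\varepsilon,\delta)$-DP, an iterated logarithm of the depth plus a polylogarithm of the count being estimated is enough.

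**Related Work.** Consistent hierarchical release goes back to Hay et al. [4] and is the basis of the Census TopDown algorithm [3]. Lebeda, Pagh and Sejer [5] found the optimal Gaussian factorization mechanism for complete trees. Its variance is linear in $d$.

Ghazi et al. [7] showed that a uniform additive error must be $\Omega(\sqrt d)$ when $n$ is unbounded. Allowing a relative error $\alpha$, they obtained an additive term $O(\alpha^{-3}\log(d/\delta)/\varepsilon)$ in root mean square for each query. They also noted that a reduction to thresholds gives error $(\log^*|\mathcal X|)^{O(1)}\log^{2.5}n$ for fixed privacy parameters. For the task of deciding which counts exceed a threshold, Lumberjack [8] has a margin polylogarithmic in $d$. BetweenCut [9] has a doubly logarithmic margin, the best known to us. The pure DP version is treated in [10].

Iterated logarithms come from the *interior point problem*, which asks for a point between the smallest and the largest record of an ordered domain of size $M$. Bun et al. [11] proved that $\Omega(\log^*M)$ records are needed. Up to lower-order factors, the best upper bounds known to us are $2^{O(\log^*M)}\log(1/\delta)/\varepsilon$ [11], $(\log^*M\cdot\log(1/\delta))^{3/2}/\varepsilon$ [12], and $\log^*M\cdot\log^2(1/\delta)/\varepsilon$ [13].

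Several ideas used here come from these works. The recursion on lengths of common prefixes is from [11]. Following a single heavy path, and stopping early if the data branch, is from [12, 13]. Giving each step its own slice of the data is the Reorder-Slice-Compute paradigm of [13]. A private partition followed by the binary tree mechanism appears in [11, 14].

**Contributions.** Let $\varepsilon\le1$, $0<\delta\le1/2$, and

$$\Delta=\Theta\Big(\frac{\log(1/\delta)}{\varepsilon}\,\max\{1,\ \log^*d-\log^*(1/\delta)\}\Big).$$

- `StarTDA` releases non-negative integer counts with error $O(\Delta)+\tilde O(\log^2q)/\varepsilon$ on every query with answer $q$, with probability one (Theorem 1). In the setting of [7], this replaces $\log d$ by $\log^*d$ and $\alpha^{-3}$ by $\log^3(1/\alpha)$.
- Heavy nodes can be identified with margin $O(\Delta)$ at any threshold (Corollary 1).
- An interior point in a domain of size $2^d$ can be found from $O(\Delta)$ records (Corollary 2). This removes a factor $\log(1/\delta)$ from [13].
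- For $\delta\le n^{-2}$, $d\ge2\log(1/\delta)$ and $\Delta\le n$, the term $\Delta$ is necessary. If also $d\ge\varepsilon n$, the optimal maximum error is $\Theta(\Delta+\log^2(\varepsilon n)/\varepsilon)$ (Theorem 3). For shallower trees, no optimality is claimed for the second term.

The upper bounds rest on two observations. First, subtracting the same amount from every count of the tree, and clipping at zero, turns the insertion of one record into the insertion of at most one node. Second, if a random number of records is *discarded* after each slice, any number of slices can be used for a constant multiple of the privacy cost of one.

The lower bounds adapt the argument of [11] and recent arguments for continual counting [17, 18]. They are proved in full because their dependence on all parameters is needed.

## 2 Preliminaries

**Hierarchical Queries.** A *node* of depth $k\in\{0,\dots,d\}$ is a string $u\in\mathcal X_1\times\dots\times\mathcal X_k$. Its children $\mathcal C(u)$ are its extensions by one symbol, and records are leaves. A node is *below* $u$ if it has $u$ as a prefix, so $u$ is below itself. The count $q(u)$ is the number of records of $D$ below $u$, and $\tilde q(u)$ is the same count in $\tilde D$. Each $\mathcal X_i$ is finite, is ordered arbitrarily, and contains two symbols called $0$ and $1$.

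For multisets, $A\lessdot B$ means that $B$ equals $A$, or equals $A$ with one element inserted.

**Differential Privacy.** Two random variables are $(\varepsilon,\delta)$-*indistinguishable* if, for every event, its probability under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on datasets that differ by one substitution are $(\varepsilon,\delta)$-indistinguishable. The size $n$ is public. We use post-processing, adaptive composition and group privacy [19]. The last gives parameters $(g\varepsilon,\,ge^{g\varepsilon}\delta)$ for $g$ changes. Subroutines are analysed under insertion, and a substitution counts as two such changes.

Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. A routine is called *private* if it is $(C\varepsilon,C\delta)$-DP for an absolute constant $C$. This property survives a constant number of compositions or changes of the input. Running a private routine with parameters $(\varepsilon/C,\delta/C)$ makes it $(\varepsilon,\delta)$-DP and affects the upper bounds below only by constant factors.

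**Parameters.** Logarithms are in base 2, except for $\ln$. Let $\lambda(x)=\lceil\log(x+1)\rceil$, $d_1=d$ and $d_{j+1}=\lambda(d_j)$. Let $L$ be the least $j$ with $d_j\le1/\delta$, so that $L=\Theta(\max\{1,\log^*d-\log^*(1/\delta)\})$. Define

$$w=\Big\lceil\frac{\ln(1/\delta)}{\varepsilon}\Big\rceil,\qquad t=160w,\qquad \Delta=4tL,\qquad \Lambda(x)=\log(4+\varepsilon x).$$

Let $\nu$ be the distribution on $\{0,\dots,2w\}$ with $\nu(g)\propto e^{-\varepsilon|g-w|}$. Both endpoints have probability at most $\delta$. Hence, for $G\sim\nu$, the variables $G$ and $G+1$ are $(\varepsilon,\delta)$-indistinguishable.

**Basic Routines.** The following are versions with bounded error of stable histograms [20], AboveThreshold [19] and the binary tree mechanism [15, 16]. Appendix A gives the proof. Running times count arithmetic operations and noise samples at unit cost.

**Lemma 1.** *There are private routines, running in expected polynomial time, with the following guarantees. Each holds with probability one.*

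1. *`Select`$(E)$ returns an element of the multiset $E$, or $\bot$. It returns an element if some multiplicity exceeds $2w$.*
2. *`First` scans at most $4/\delta$ queries of sensitivity one and stops at one of them or at none. The query where it stops has value at least $t/4$. Every query that it passes has value less than $t$.*
3. *`Sums` estimates all interval sums of a vector of $m$ counts within a known bound $O((\log^2(2m)+\log(1/\delta))/\varepsilon)$. It is $(2\varepsilon,2\delta)$-DP when one count changes by one.*

## 3 TopDown Mechanism with Private Pivots

The mechanism first learns where the data lie in the tree, by releasing one node for every $\Theta(\Delta)$ records. It then measures counts only at these nodes and at their branching points. A TopDown pass produces the synthetic records.

**Definition 1 (Pivot).** *A node is a* pivot *of a multiset $S$ of records if it is a prefix of some record of $S$ and lies below the longest common prefix of $S$.*

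The routine `Pivot`, described later, finds such a node from $\Delta$ records. Both algorithms divide their data with the following operation.

> `Cut`$(E,m)$: sort $E$ and draw $G\sim\nu$. Return the *slice* $S$, made of the first $m$ elements, and the *remainder* $R$, obtained by deleting the first $m+G$ elements. If there are too few elements, take or delete all of them.

**StarTDA.** The pseudocode is given in Algorithm 1.

> **Algorithm 1: `StarTDA`$(D)$**
>
> 1. Set $R\gets D$ and let $P$ be an empty multiset.
> 2. Repeat $n$ times: set $(S,R)\gets$ `Cut`$(R,\Delta)$ in lexicographic order, and add `Pivot`$(S)$ to $P$ unless it is $\bot$.
> 3. Let $N(u)$ be the number of elements of $P$ below $u$. Call $u$ a *key* if $N(u)\ge1$ and no child of $u$ has the same value of $N$. If $N(u)\ge1$, let $\kappa(u)$ be the unique key below $u$ with $N(\kappa(u))=N(u)$.
> 4. List the keys in preorder. The *cell* of a key counts the records for which it is the longest key prefix.
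> 5. Run `Sums` on the list of cells. Then, for $j=1,2,\dots$, let $K_j=2^{\lceil2^j\sqrt{\log(1/\delta)}\rceil}$ and run `Sums` with parameters $(\varepsilon/j^2,\delta/j^2)$ on each window $(iK_j,(i+2)K_j]$, $i\ge0$, truncated to the list. Stop after the first $j$ for which $K_j$ is at least the length of the list.
> 6. For each key $v$, estimate the sum of the cells below $v$ from the run with the smallest error bound among those that cover these cells. Call the estimate $\hat q(v)$ and the bound $e(v)$.
> 7. If $N(u)=0$, set $I(u)=\{0,\dots,3\Delta\}$. Otherwise set $I(u)=[\hat q(v)-e(v),\ \hat q(v)+e(v)+6\Delta]\cap\mathbb N_0$, where $v=\kappa(u)$.
> 8. Set $J(u)=I(u)$ at the leaves, and $J(u)=I(u)\cap\sum_{v\in\mathcal C(u)}J(v)$ elsewhere.
> 9. Give the root the count $n$. Going down, split each $\tilde q(u)$ into values $\tilde q(v)\in J(v)$ for $v\in\mathcal C(u)$. Return the leaf counts.

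Line 2 releases the pivots, whose number below a node is roughly proportional to its count. Lines 3 and 4 reduce the tree to a list of cells, in which a small count corresponds to a short interval. Line 5 measures short intervals more accurately than long ones. Lines 6 and 7 give each node an interval that always contains its true count. Line 8, where the sum is a sumset of integer intervals, removes the values that cannot be passed on to the children. Line 9 therefore never gets stuck.

**Theorem 1 (Utility and Privacy of `StarTDA`).** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. With its parameters divided by an absolute constant, `StarTDA` is $(\varepsilon,\delta)$-DP and returns a dataset of exactly $n$ records. With probability one, every node $u$ satisfies*

$$|\tilde q(u)-q(u)|=O\Big(\Delta+\frac1\varepsilon\min\big\{\Lambda(n)^2,\ \Lambda(q(u))^2\log^2\Lambda(q(u))\big\}\Big).$$

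*The expected running time is polynomial in $n$, $\log|\mathcal X|$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* See Appendix C. ∎

For any constant $C$ we have $C\log^3(4+x)\le\alpha x+O(\log^3(1/\alpha))$. The same output therefore satisfies, for all $\alpha\in(0,1/2]$ at once,

$$|\tilde q(u)-q(u)|\le\alpha\,q(u)+O\big(\Delta+\log^3(1/\alpha)/\varepsilon\big).$$

**Pivot.** For a multiset of records with counts $q$, let `Trim` be the multiset of nodes in which $u$ has multiplicity

$$c(u)=(q(u)-t)_+-\sum_{v\in\mathcal C(u)}(q(v)-t)_+ .$$

Every element of this multiset is a pivot. Moreover, either some element is frequent, and `Select` can release one, or all elements lie on a single path. In the second case it is enough to find a suitable *depth* on that path. Written in binary, the depths are the records of an exponentially shallower tree, so the routine can recurse.

For a node $v$ of a binary tree of depth $a$, the *candidates* of $v$ are the $a$-bit integers $v00\cdots0$, $v10\cdots0$ and $v11\cdots1$. A leaf is its own only candidate.

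> **Algorithm 2: `Pivot`$(D)$**
>
> 1. If $L>1/\delta$, draw $i$ uniformly from $\{1,\dots,\max(|D|,\Delta)\}$ and return the $i$-th record, or $\bot$ if there is none.
> 2. Set $D_1\gets D$. For $j=1,\dots,L$:
>    - $E_j\gets$ `Trim`$(D_j)$;
>    - $(S_j,R_j)\gets$ `Cut`$(E_j,t)$, ordering by decreasing depth and then lexicographically;
>    - $D_{j+1}\gets$ the depths of the elements of $R_j$, as strings of $d_{j+1}$ bits.
> 3. Run `First` on $f_1,\dots,f_L,f'_0,\dots,f'_{d_L}$. Here $f_j$ is the largest multiplicity in $E_j$, and $f'_k$ counts the elements of $R_L$ of depth at most $k$.
> 4. If it stops at $f_j$, set $v_j\gets$ `Select`$(E_j)$. If it stops at $f'_k$, set $j=L+1$ and let $v_j$ be $k$ written with $d_{L+1}$ bits.
> 5. For $i=j-1,\dots,1$: for each candidate $k$ of $v_{i+1}$, run `Select` on the length-$k$ prefixes of those elements of $S_i$ that have depth at least $k$. Let $v_i$ be the longest node returned.
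> 6. Return $v_1$. If `First` does not stop, or some step yields no node, return $\bot$.

**Theorem 2 (Utility and Privacy of `Pivot`).** *`Pivot` is private under insertion, on inputs of every size. It returns $\bot$ or a prefix of a record. If $|D|\ge\Delta$, it returns a pivot of $D$ with probability one.*

*Proof.* See Appendix B. ∎

**Optimality.** The term $\Delta$ is needed even to tell empty nodes from nodes with a count of order $\Delta$.

**Theorem 3 (Lower Bounds).** *Let $\varepsilon\le1$, $n\ge40$, $0<\delta\le n^{-2}$ and $d\ge2\log(1/\delta)$, and fix an integer $1\le Q\le n$. Consider $(\varepsilon,\delta)$-DP mechanisms that must succeed with probability at least $2/3$ on every $D\in\mathcal X^n$.*

*(a) There is an integer $m\le Q$ with $m=\Omega(\min\{Q,\Delta\})$ such that no mechanism outputs a set containing all nodes of count $m$ and no node of count $0$.*

*(b) If a mechanism answers all hierarchical queries of true answer at most $Q$ within error $\gamma$, then*

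$$\gamma=\Omega\Big(\min\Big\{Q,\ \Delta+\frac1\varepsilon\log^2\big(4+\min\{d,\varepsilon Q\}\big)\Big\}\Big).$$

*Proof.* See Appendix D. ∎

Under these assumptions, part (a) shows that a guarantee of the form $q(u)/2+\gamma$ still requires $\gamma=\Omega(\min\{n,\Delta\})$. Indeed, if $\gamma<m/4$, the nodes with estimate above $\gamma$ form a forbidden set. The error of `StarTDA` never exceeds $n$, so part (b) with $Q=n$ shows that its maximum error is optimal when $d\ge\varepsilon n$.

**Heavy Nodes and Ordered Domains.** The following consequences are proved in Appendix E.

**Corollary 1.** *Let $\varepsilon\le1$ and $0<\delta\le1/2$. For every threshold $\tau\ge0$, an $(\varepsilon,\delta)$-DP mechanism outputs a set of nodes such that, with probability one, its members have count at least $\tau-O(\Delta)$ and all other nodes have count at most $\tau+O(\Delta)$. Under the assumptions of Theorem 3, some threshold requires a margin $\Omega(\min\{n,\Delta\})$.*

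**Corollary 2.** *Let $\varepsilon\le1$ and $0<\delta\le1/2$. On an ordered domain of size $2^d$, an $(\varepsilon,\delta)$-DP mechanism finds an interior point with probability one from $O(\Delta)$ records. Under the assumptions of Theorem 3, this task requires $n=\Omega(\Delta)$, and the optimal maximum error for releasing all threshold counts is $\Theta(\min\{n,\ \Delta+\Lambda(n)^2/\varepsilon\})$.*

## 4 Conclusions and Open Questions

Under approximate differential privacy, a hierarchy can be released as a synthetic dataset whose error at each node is polylogarithmic in that node's count, plus a term that grows as $\log^*d$. In the range of Theorem 3, this last term has the optimal dependence on $d$, $\varepsilon$ and $\delta$.

The constants have not been optimised, and for hierarchies with few levels Gaussian mechanisms such as [1, 5] remain preferable. We do not know how much of the factor $\log^2\Lambda(q)$ in Theorem 1 is necessary. It comes from sharing the privacy budget among counts of different magnitudes.

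## References

[1] F. Boninsegna. InfTDA: A simple TopDown mechanism for hierarchical differentially private counting queries. arXiv, May 2025.

[2] F. Boninsegna, F. Silvestri. Differentially private release of hierarchical origin/destination data with a TopDown approach. PETS 2025.

[3] J. Abowd et al. The 2020 Census Disclosure Avoidance System TopDown Algorithm. Harvard Data Science Review, 2022.

[4] M. Hay, V. Rastogi, G. Miklau, D. Suciu. Boosting the accuracy of differentially private histograms through consistency. VLDB 2010.

[5] C. J. Lebeda, R. Pagh, S. Sejer. Improved consistent release of hierarchical counts. arXiv:2612.28307.

[6] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[7] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, K. Wu. On differentially private counting on trees. ICALP 2023.

[8] C. J. Lebeda, D. Erb, T. Cebere, A. Bellet. Lumberjack: Better differentially private random forests through heavy hitter detection in trees. arXiv:2605.22756.

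[9] E. Bao, G. Cormode, X. Xiao, T. Yu. BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height. arXiv:2610.10075.

[10] Hierarchies for free: Optimal pure-DP heavy hitters on trees. arXiv:2612.48697.

[11] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.

[12] H. Kaplan, K. Ligett, Y. Mansour, M. Naor, U. Stemmer. Privately learning thresholds: closing the exponential gap. COLT 2020.

[13] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.

[14] C. Dwork, M. Naor, O. Reingold, G. Rothblum. Pure differential privacy for rectangle queries via private partitions. ASIACRYPT 2015.

[15] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

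[16] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[17] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

[18] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

[19] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.

[20] A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW 2009.

[21] J. Liu, K. Talwar. Private selection from private candidates. STOC 2019.

## Appendix A. The Basic Routines

*Proof of Lemma 1.* **Select.** Add independent noise from $\nu$ to the multiplicity of every possible element. Return the first element, in a fixed order, whose noisy multiplicity exceeds $2w$. An insertion shifts one multiplicity by one, so this is $(\varepsilon,\delta)$-DP. Elements of multiplicity zero never qualify and need not be enumerated. Elements of multiplicity above $2w$ always qualify.

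**First.** AboveThreshold draws $Z_0\sim\mathrm{Lap}(2/\varepsilon)$ and $Z_i\sim\mathrm{Lap}(4/\varepsilon)$, and stops at the first $i$ with $f_i+Z_i\ge t/2+Z_0$. It is $\varepsilon$-DP [19, Theorem 3.23]. Clipping every noise variable to $[-t/8,t/8]$ gives the stated guarantees. Clipping changes the output with probability at most $(5/\delta)e^{-\varepsilon t/32}\le5\delta^4\le\delta$. The routine is therefore $(\varepsilon,(1+e^\varepsilon)\delta)$-DP.

**Sums.** Let $h=\lceil\log m\rceil+1$. Add $\mathrm{Lap}(h/\varepsilon)$ noise to each dyadic interval sum and form estimates $y$ of the vector $s$ of prefix sums. This is $\varepsilon$-DP. Each error is a sum of at most $h$ independent variables $Z$ with $\mathbb E\,e^{\varepsilon Z/(2h)}=4/3$. Hence

$$\Pr[\|y-s\|_\infty>B]\le2m(4/3)^he^{-\varepsilon B/(2h)}\le1/2$$

for some integer $B=O(h^2/\varepsilon)$.

As in private selection [21], repeat until a noisy test is passed: draw $G\sim\nu$ and accept $y$ if $\lceil\|y-s\|_\infty\rceil-G\le B$. For fixed $y$, the integer $\lceil\|y-s\|_\infty\rceil$ has sensitivity one. One trial together with its verdict is thus $(2\varepsilon,\delta)$-DP. The acceptance probability is at least $1/2$ and does not depend on the data. Dividing by it shows that the accepted $y$ is $(2\varepsilon,2\delta)$-DP. Its error is at most $B+2w$, and an interval sum is the difference of two prefix sums. ∎

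## Appendix B. Utility and Privacy of `Pivot`

We begin with the analysis of `Cut`. Fix $r$ and $m$, and maps $T_1,\dots,T_r$ between multisets that preserve the relation $\lessdot$. The output universe of each map has a fixed total order. Starting from $R_0=D$, let

$$E_j=T_j(R_{j-1}),\qquad (S_j,R_j)=\texttt{Cut}(E_j,m),\qquad j=1,\dots,r.$$

The sequence $(E_j,S_j,R_j)_{j\le r}$ is the *transcript*. Two transcripts are *close* if both of the following hold.

- $E_j\lessdot E'_j$ and $R_j\lessdot R'_j$ for all $j$.
- $S_j=S'_j$ for all but at most one $j$, where the slices differ by at most one insertion and one deletion.

**Lemma 2 (Slicing).** *Suppose that an algorithm $\mathcal B$ has $(O(\varepsilon),O(\delta))$-indistinguishable outputs on any two close transcripts. Then running $\mathcal B$ on the transcript of $D$ is private under insertion, with a constant independent of $r$.*

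*Proof.* Fix $D\lessdot D'$. For $g\in\mathbb N_0^r$, let $\Pi(D,g)$ be the transcript in which the $j$-th call to `Cut` uses the noise value $g_j$. Deleting the same number of initial elements from two sorted multisets preserves $\lessdot$. Thus $E_j\lessdot E'_j$ and $R_j\lessdot R'_j$ hold throughout $\Pi(D,g)$ and $\Pi(D',g)$.

Let $i=i(g)$ be the first round in which the slices of these two transcripts differ. Let $\sigma(g)$ be $g$ with its $i$-th entry increased by one, and let $\sigma(g)=g$ if there is no such round.

If $S_i\ne S'_i$, the extra element of $E'_i$ is among its first $m$ elements. Deleting the first $m+g_i+1$ elements of $E'_i$ then leaves the same multiset as deleting the first $m+g_i$ elements of $E_i$. So $\Pi(D,g)$ and $\Pi(D',\sigma(g))$ coincide from $R_i$ onwards. In all cases these two transcripts are close. Averaging over $G\sim\nu^r$ shows that $\mathcal B(\Pi(D,G))$ and $\mathcal B(\Pi(D',\sigma(G)))$ are $(O(\varepsilon),O(\delta))$-indistinguishable.

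The slice of round $j$ does not depend on $g_j$. Hence the event $i(G)=j$ is determined by $G_1,\dots,G_{j-1}$. Condition on this event and on these entries. Then $G_j,\dots,G_r$ are still independent with law $\nu$, and $\sigma$ only adds one to $G_j$. It follows that $G$ and $\sigma(G)$ are $(\varepsilon,\delta)$-indistinguishable. So are $\mathcal B(\Pi(D',\sigma(G)))$ and $\mathcal B(\Pi(D',G))$. Chaining the two comparisons proves the lemma. ∎

**Lemma 3 (Trimming).** *Let $E=$ `Trim`$(D)$.*

1. *All multiplicities are non-negative, and exactly $(q(u)-t)_+$ elements of $E$ lie below $u$.*
2. *`Trim` preserves $\lessdot$.*
3. *Every element of $E$ is a pivot of $D$.*
4. *If all multiplicities are less than $t$, then $E$ lies on one root-to-leaf path.*

*Proof.* If no child of $u$ has count above $t$, then $c(u)=(q(u)-t)_+$. If $a\ge1$ children do, then $c(u)$ equals $(a-1)t$ plus the total count of the other children. In both cases $c(u)\ge0$. The sum of $c$ over the nodes below $u$ telescopes, which proves (1).

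Inserting a record $x$ raises $(q(u)-t)_+$ by one exactly at the prefixes $u$ of $x$ whose old count is at least $t$. If there are any, they form a path from the root. Then $c$ grows by one at the last node of this path and is unchanged elsewhere. This proves (2).

If $c(u)>0$, then $q(u)>0$, so $u$ is a prefix of a record. If $u$ were shorter than the longest common prefix of $D$, one child would have the same count as $u$, and $c(u)$ would be zero. This proves (3).

If two elements of $E$ are incomparable, then by (1) their longest common prefix has two children of count above $t$. Its multiplicity is therefore at least $t$, which proves (4). ∎

**Lemma 4 (Candidates).** *If $v$ is a pivot of a multiset $Y$ of $a$-bit integers, then some candidate of $v$ lies in $[\min Y,\max Y]$.*

*Proof.* If $v$ is a leaf, then $v\in Y$. Suppose that it is not. If some element of $Y$ is not below $v$, then, since another element is, one of $v0\cdots0$ and $v1\cdots1$ lies between the two. Otherwise $v$ is the longest common prefix of $Y$. Both children of $v$ then have elements of $Y$ below them, and $v10\cdots0$ lies between these. ∎

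*Proof of Theorem 2.* If $L>1/\delta$, an insertion changes the distribution in line 1 by at most $1/\Delta\le\delta$ in total variation. Any record is a pivot, so the theorem holds in this case. Assume now that $L\le1/\delta$. Then line 3 has at most $3/\delta$ queries.

*Privacy.* Line 2 produces a transcript in which $T_1$ is `Trim`, and each later $T_j$ takes depths and then applies `Trim`. These maps preserve $\lessdot$ by Lemma 3.

Fix two close transcripts. The queries of line 3 differ by at most one. The input of `Select` in line 4 differs by at most one insertion. Given the earlier outputs, each iteration of line 5 depends only on its own slice. Only one slice differs, and its iteration calls `Select` at most three times. Thus a constant number of private calls see different inputs, and Lemma 2 applies.

*Utility.* Any output other than $\bot$ is a prefix of an element of $E_1$, and hence of a record.

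Let $|D|\ge\Delta=4tL$. Each round loses at most $t+t+2w\le3t$ elements. So every slice has $t$ elements and $|R_L|\ge t$. Consequently `First` stops, at the latest at the query $f'_k$ with $k=\max D_{L+1}$.

If it stops at $f_j$, then $f_j\ge t/4>2w$. So $v_j$ is an element of $E_j$, and it is a pivot of $D_j$. If it stops at $f'_k$, then $f'_k>0$, so $\min D_{L+1}\le k\le\max D_{L+1}$.

We show by downward induction that $v_i$ is a pivot of $D_i$ for every $i<j$. By the previous paragraph, the induction hypothesis and Lemma 4, some candidate $k$ of $v_{i+1}$ satisfies

$$\min D_{i+1}\le k\le\max D_{i+1}.$$

`First` passed $f_i$, so $E_i$ lies on one path by Lemma 3(4). The $t$ elements of $S_i$ are at least as deep as all elements of $R_i$, so they have depth at least $k$. They therefore share their prefix of length $k$, and `Select` returns it.

It follows that $v_i$ exists and has length at least $k$. It is a prefix of an element of $E_i$, and hence of a record of $D_i$. By Lemma 3(3), $\min D_{i+1}$ is at least the length of the longest common prefix of $D_i$. So $v_i$ is a pivot of $D_i$. ∎

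## Appendix C. Utility and Privacy of `StarTDA`

**Lemma 5.** *With probability one, the following hold after line 2 of Algorithm 1.*

1. *$\Delta(N(u)-2)\le q(u)<3\Delta(N(u)+1)$ for every node $u$.*
2. *If $v$ is below $u$ and $N(v)=N(u)$, then $0\le q(u)-q(v)<6\Delta$.*

*Proof.* The records below $u$ form a block of consecutive positions in the sorted dataset. Consecutive slices start at most $\Delta+2w\le2\Delta$ positions apart. Hence any $3\Delta$ consecutive records contain a full slice of $\Delta$ records. The pivot of a full slice inside the block is below $u$. Thus $N(u)\ge\lfloor q(u)/(3\Delta)\rfloor$.

Conversely, a released node below $u$ is a prefix of a record in its slice, so that slice meets the block. Apart from the first and the last, all slices that meet the block are full and contained in it. This proves (1).

The records below $u$ and not below $v$ form at most two blocks. If one of them had $3\Delta$ records, it would contain a full slice. The pivot of that slice is below $u$. It is also a prefix of a record that is not below $v$, so it is not below $v$. This would give $N(u)>N(v)$, which proves (2). ∎

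*Proof of Theorem 1.*

*Privacy.* Line 2 has a fixed number of rounds. It is private by Lemma 2, with every $T_j$ equal to the identity, and by Theorem 2.

Given $P$, the keys and the windows are fixed, and each record contributes to at most one cell. A cell takes part in the run on the whole list and in at most two windows for each $j$. Since $\sum_j j^{-2}<2$, line 5 is private by composition. The later lines are post-processing.

*Error at the keys.* A key either belongs to $P$ or has two children with $N\ge1$. So at most $2N(v)$ keys lie below a key $v$. They are consecutive in preorder, and their cells sum to $q(v)$. By Lemma 5 and $\Delta\ge1/\varepsilon$, their number $m$ is at most $2\varepsilon q(v)+4$.

In the same way, the whole list has at most $2\varepsilon n+4$ cells. The run on the whole list gives

$$e(v)=O\big((\Lambda(n)^2+\log(1/\delta))/\varepsilon\big).$$

Next, let $j$ be the least index with $K_j\ge m$. Some window of this scale contains the $m$ cells, so

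$$e(v)=O\Big(\frac{j^2}{\varepsilon}\big(\log^2(4K_j)+\log(j^2/\delta)\big)\Big)=O\Big(\frac{j^2\,4^j\log(1/\delta)}{\varepsilon}\Big).$$

For $j=1$ this is $O(\Delta)$. For $j\ge2$, minimality gives $2^{j-1}\sqrt{\log(1/\delta)}<\log m$. Then $4^j\log(1/\delta)\le4\log^2m$ and $j\le1+\log\log m$. Hence $e(v)=O(\Lambda(q(v))^2\log^2\Lambda(q(v))/\varepsilon)$.

*Error at all nodes.* By Lemma 5, $q(u)\in I(u)$ for every $u$. Since $q(\kappa(u))\le q(u)$, the length of $I(u)$ is within the bound of the theorem. Induction from the leaves shows that $J(u)$ is an integer interval containing $q(u)$. In particular, the interval at the root contains $n$. By definition, every value in $J(u)$ can be split among the intervals of the children. Line 9 therefore succeeds, and both $q(u)$ and $\tilde q(u)$ lie in $I(u)$.

*Running time.* `Trim` only needs the prefixes of its input records. At most $n(d+1)$ nodes have $N(u)\ge1$. All other nodes have $J(u)=\{0,\dots,3\Delta\}$ and are handled implicitly. Line 9 gives each child the lower end of its interval and distributes the rest greedily. It visits only nodes with a positive synthetic count, of which there are at most $n(d+1)$. ∎

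## Appendix D. Lower Bounds

Let $\beta=\lceil\log(1/\delta)\rceil$, $a_1=\beta$ and $a_{k+1}=\beta2^{a_k}$. An algorithm *extends* a tuple of binary strings of equal length if it returns a string of that length which starts with their longest common prefix. The next lemma is the recursion of Bun et al. [11], stated for this task.

**Lemma 6.** *For each $k\ge1$ there is a distribution $\mu_k$ on $k$-tuples of $a_k$-bit strings with the following property. For all $\varepsilon',\delta'\ge0$, an $(\varepsilon',\delta')$-DP algorithm extends a sample of $\mu_k$ with probability at most $k\eta$, where $\eta=e^{\varepsilon'}2^{-\beta}+\delta'$.*

*Proof.* Let $\mu_1$ be uniform. For a fixed string $x^0$, privacy gives $\Pr[A(x)=x]\le e^{\varepsilon'}\Pr[A(x^0)=x]+\delta'$. Averaging over $x$ gives the bound $\eta$.

For the induction step, draw $(x_1,\dots,x_k)\sim\mu_k$ and read the entries as integers less than $2^{a_k}$. Draw a uniform string $y_0$ of $2^{a_k}$ blocks of $\beta$ bits. Let $y_i$ consist of the first $x_i$ blocks of $y_0$, followed by zeros. Define $\mu_{k+1}$ as the law of $(y_0,\dots,y_k)$.

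Given an algorithm $A$ for $\mu_{k+1}$, define $A'(x_1,\dots,x_k)$ as follows. It draws $y_0$, runs $A$, and counts the number $z$ of leading blocks on which the output agrees with $y_0$. It returns $\min\{z,2^{a_k}-1\}$ in binary. Changing $x_i$ changes only $y_i$, so $A'$ is $(\varepsilon',\delta')$-DP.

If $A$ succeeds, then $z\ge\min_ix_i$. Block number $\max_ix_i+1$ of $y_0$ is uniform and independent of the rest of the input. By the computation of the base case, $A$ reproduces it with probability at most $\eta$. Otherwise $z\le\max_ix_i$. An integer between $\min_ix_i$ and $\max_ix_i$ starts with the common prefix of the $x_i$. Hence the success probability of $A$ exceeds that of $A'$ by at most $\eta$. ∎

*Proof of Theorem 3(a).* The assumptions give $7\le\beta\le d-1$. Let $k^*\ge1$ be the largest $k$ with $a_k\le d-1$. We have $\lambda(a_{k+1})\le a_k+\beta\le2a_k$ and $\lambda(2a_k)\le a_k$. Since $d\le a_{k^*+1}$, it follows that $d_{2k^*+1}\le\beta\le1/\delta$. Therefore $L\le3k^*$. Set

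$$g=\min\Big\{Q,\Big\lfloor\frac{\ln(1/\delta)}{4\varepsilon}\Big\rfloor\Big\}\ge1,\qquad k=\min\{k^*,\lfloor Q/g\rfloor\},\qquad m=kg .$$

Then $m\le Q$ and $m=\Omega(\min\{Q,\Delta\})$.

Suppose that a mechanism outputs a set $\mathcal H$ as in the statement. Given a $k$-tuple of $a_k$-bit strings $y_i$, form a dataset with $g$ copies of each record $0y_i0\cdots0$ and $n-m$ copies of $1\cdots1$. Starting at the node $0$, walk down $a_k$ steps. At each step go to child $1$ if it belongs to $\mathcal H$, and to child $0$ otherwise.

Along the common prefix, one child has count $m$ and the other has count $0$. So the walk extends the tuple with probability at least $2/3$. By group privacy it is $(\varepsilon',\delta')$-DP with $e^{\varepsilon'}\le\delta^{-1/4}$ and $\delta'\le g\delta^{3/4}$. Lemma 6 bounds its success probability by

$$k(g+1)\delta^{3/4}\le2n^{-1/2}<2/3,$$

a contradiction. ∎

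The proof of part (b) compares, at every scale, the errors on the two sides of a modified position, an idea from [17, 18].

*Proof of Theorem 3(b).* Part (a) gives $\gamma\ge m/2$, since otherwise the nodes with estimate above $m/2$ form a forbidden set. Let $s=\min\{d,\varepsilon Q\}$ and $h=\lfloor\frac12\log_3s\rfloor$. If $h<800$, the logarithmic term in (b) is $O(1/\varepsilon)=O(\Delta)$ and we are done.

Otherwise let $K=3^h$ and $g=\lfloor h/(200\varepsilon)\rfloor$. Then $K\le\min\{d,\sqrt n\}$ and $gK\le Q$. It suffices to rule out $\gamma\le gh/800$, so suppose that this inequality holds.

For $b\in\{0,1\}^K$, let $D_b$ contain $gb_i$ copies of the record $0^{K-i+1}1\cdots1$ for each $i$, and fill it up with copies of $1\cdots1$. The node $0^{K-i+1}$ has count $g\sum_{j\le i}b_j\le Q$. Let $Y(b)\in\mathbb R^K$ be the answers of the mechanism at these nodes. For $y\in\mathbb R^K$, put $z(y,b)_i=y_i-g\sum_{j\le i}b_j$.

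*Marked intervals.* Split $[K]$ recursively into thirds. An interval $U$ of this decomposition is *marked* for a vector $z$ if one of its thirds $U'$ satisfies $\max_{U'}z\le\max_Uz-g/2$. Let $X(z,p)$ be the number of marked intervals containing the position $p$. Let $W(z,p)$ be the event that $\|z\|_\infty\le gh/400$ and $X(z,p)\ge h/10$. We claim that, for every $z$ and uniform $p$,

$$\Pr[W(z,p)]\le e^{-h/100}.\tag{1}$$

Generate $p$ by choosing a random third $h$ times. Let $V$ count the steps at which the maximum of $z$ over the current interval drops by at least $g/2$. At a marked interval this has conditional probability at least $1/3$, so $\mathbb E[2^{-V}(6/5)^X]\le1$. If $\|z\|_\infty\le gh/400$, then $V\le h/100$ always. Markov's inequality gives $\Pr[X\ge h/10]\le2^{h/100}(5/6)^{h/10}\le e^{-h/100}$, which proves (1).

*A shift creates marks.* Let $z^p$ be $z$ with $g$ added at all positions $i\ge p$. Suppose that $U$ is unmarked for $z$ and has $p$ in its middle third. The shift leaves the left third unchanged and raises the maximum of the right third above $\max_Uz+g/2$. So $U$ is marked for $z^p$. By Hoeffding's inequality, a uniform $p$ is in the middle third of at least $h/5$ intervals, except with probability at most $e^{-h/100}$.

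*Conclusion.* Draw $b$ and $p$ uniformly and independently. Let $b^0$ and $b^1$ be $b$ with bit $p$ set to $0$ and to $1$. For $a\in\{0,1\}$, the pair $(b^a,p)$ is distributed as $(b,p)$ conditioned on $b_p=a$. Hence (1) gives

$$\Pr\big[W(z(Y(b^a),b^a),p)\big]\le2e^{-h/100}.\tag{2}$$

Put $z=z(Y(b^1),b^1)$, so that $z(Y(b^1),b^0)=z^p$. With probability at least $2/3-3e^{-h/100}>1/2$, three things hold together: $\|z\|_\infty\le gh/800$, $X(z,p)<h/10$, and $p$ is in at least $h/5$ middle thirds. Since $h\ge800$, they imply $W(z^p,p)$.

The datasets $D_{b^0}$ and $D_{b^1}$ differ in $g$ records. Group privacy and (2) with $a=0$ now give

$$\frac12<\Pr\big[W(z(Y(b^1),b^0),p)\big]\le e^{\varepsilon g}\big(2e^{-h/100}+g\delta\big)\le2e^{-4}+n^{-1/2},$$

where we used $e^{\varepsilon g}\le e^{h/200}\le\sqrt n$ and $g\le n$. This is a contradiction. ∎

## Appendix E. Heavy Nodes and Ordered Domains

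*Proof of Corollary 2.* Given at least $\Delta+2t$ integers of $d$ bits, delete the $t$ smallest and the $t$ largest. This preserves $\lessdot$. Run `Pivot` on the rest. Score each candidate $k$ of the result by $\min\{\#\{x\le k\},\#\{x\ge k\}\}$ on the original data, and run `First` on these scores. The procedure is private by composition. By Lemma 4 some score is at least $t$. So `First` stops at a candidate with a positive score, which is an interior point.

For the lower bound, take $g$ and $k^*$ from the proof of Theorem 3(a) with $Q=n$. Suppose that $k=\lceil n/g\rceil\le k^*$. Pad the strings of a sample of $\mu_k$ with zeros, and repeat each between $1$ and $g$ times to obtain $n$ records. The first $a_k$ bits of an interior point extend the sample. By Lemma 6, the success probability is at most $k(g+1)\delta^{3/4}\le4n^{-1/2}<2/3$. Hence success requires $n>k^*g$. This forces $g<n$, and so $n=\Omega(\Delta)$.

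For threshold counts, let $M=2^d$ and encode $i\in[M]$ as $0^{M-i+1}1^{i-1}$. Thresholds become hierarchical queries in a tree of depth $M$. Since $\lambda(\lambda(M))\le d$, this increases $L$ by at most two, and Theorem 1 gives the error bound.

Conversely, a hierarchical query on $\{0,1\}^d$ is the difference of two thresholds, so Theorem 3(a) gives the lower bound $\Omega(\min\{n,\Delta\})$. The proof of Theorem 3(b), taken with $s=\varepsilon n$, uses only thresholds on $K+1\le2^d$ points. It gives the remaining term. ∎

*Proof of Corollary 1.* We may assume that $\tau$ is an integer. Run lines 1–3 of Algorithm 1. If $\tau\le6\Delta$, output the nodes with $N(u)\ge1$, which suffices by Lemma 5.

Otherwise accept the nodes with $N(u)>4\tau/(3\Delta)$ and reject those with $N(u)<\tau/(6\Delta)$. By Lemma 5, their counts are above and below $\tau$, respectively.

Since $N$ does not increase along downward paths, the undecided nodes form subtrees with pairwise incomparable top nodes. Within such a subtree the values of $N$ differ by a factor of at most 8. The values at its lowest nodes sum to at most the value at its top. So the subtree is covered by at most 8 downward paths from its top.

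For each of these paths, label every record with the number of its prefixes on the path. Sort the labels in decreasing order and pad the list with zeros. The labels lie in $\{0,\dots,d+1\}$, so Corollary 2 needs $n_1=O(\Delta)$ of them. Compute an interior point $k$ of the labels of ranks $\tau+1,\dots,\tau+n_1$.

The first $k$ nodes of the path then have count above $\tau$, and the others have count below $\tau+n_1$. Accept the former and reject the latter. A node that lies on several paths takes the verdict of the first.

A record has a non-zero label on at most 8 paths. A substitution therefore affects at most 16 calls, and changes the input of each by at most one substitution. The mechanism is thus private. The lower bound is Theorem 3(a) with $Q=n$ and $\tau=m/2$. ∎
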